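# A SHARP SQUARE-ROOT LOWER BOUND FOR DETERMINISTIC PROJECTION METHODS IN RELATIVE SCALE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the ellipsoidal projections that a deterministic method needs to minimize a known sublinear function, within a factor of two, over an unknown affine subspace. Let $\rho_*$ be the Banach–Mazur distance from the subdifferential at the origin to a ball. For norms, known relative-scale methods need about $\rho_*$ projections. We prove that *every* sublinear objective that is positive away from the origin requires $\Omega(\sqrt{\rho_*})$ projections, even if the ellipsoid may change at each step. The exponent is sharp: we construct norms for which $O(\sqrt{\rho_*})$ projections in a single metric suffice. For a second family of norms, every single metric requires $\Omega(\rho_*)$ projections, while $O(\sqrt{\rho_*})$ suffice when the metric may change. Computation that does not involve the subspace is not counted.

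**Key words.** convex optimization, relative scale, lower complexity bounds, ellipsoidal rounding, Banach–Mazur distance

**AMS subject classifications.** 52A21, 68Q17, 90C25, 90C60

## 1. Introduction

The relative-scale methods of Nesterov [14] and Richtárik [16] minimize a sublinear function $\varphi$ over an affine subspace $\mathcal L$ in two phases. First, $\partial\varphi(0)$ is placed between two origin-centered homothetic ellipsoids of ratio $\rho$. Then a gradient scheme is run in the metric of these ellipsoids. The fastest scheme of [16, Section 5.4] reaches relative error $\delta$ in $O(\rho/\delta+\rho\ln\ln\rho)$ iterations, and it accesses $\mathcal L$ only through projections.

A large $\rho$ could be a weakness of this approach rather than a real obstacle. Some objective might round poorly and still be easy for a method tailored to it, especially if that method may choose a new ellipsoid at each step. We determine how large such a gain can be.

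Polynomial gains are known for particular objectives. The $\ell_1$ and $\ell_\infty$ norms on $\mathbf R^n$ have $\rho=\sqrt n$, and reweighted least squares reaches constant accuracy in about $n^{1/3}=\rho^{2/3}$ steps [3, 6]. For $\ell_p$ with $p>2$, the exponent of $\rho$ is $2p/(3p-2)>2/3$ [2, 8].

The closest lower bounds count products with an unknown matrix. They include those of Nemirovsky [13] for linear equations, of Kornowski and Shamir [11] for matrix games, and of Diakonikolas and Kornowski [5] for packing and covering. The bound of [11] also has exponent $2/3$, and Karmarkar, O'Carroll and Sidford [10] match it up to logarithms. Each of these results concerns a specific geometry. We know of no earlier polynomial lower bound that applies to every objective.

**Contribution.** Let $N$ be the number of projections that a deterministic method needs for a factor-two approximation, when $\varphi$ is known and $\mathcal L$ is not. Let $N_1$ be the same number when all projections use one metric. For every norm, with $\rho_*$ the best quality of rounding, we prove

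$$c\sqrt{\rho_*}\ \le\ N\ \le\ N_1\ \le\ C\rho_*, \tag{1.1}$$

where $c,C>0$ are absolute constants.

- The first inequality is our main result (Theorem 8). It also holds for nonsymmetric sublinear functions with $0\in\operatorname{int}\partial\varphi(0)$, provided the ellipsoids defining $\rho_*$ may have arbitrary centers.
- There are norms with $\rho_*=\sqrt n$ and $N_1=O(n^{1/4})$ (Theorem 14). So the exponent $1/2$ cannot be raised, and in particular $2/3$ is not a general barrier.
- There are norms with $N=O(\sqrt{\rho_*})$ and $N_1=\Omega(\rho_*)$ (Theorem 15). So changing the ellipsoid can give a quadratic saving, which by (1.1) is the most it can give for any norm.

The last inequality in (1.1) is essentially the bound of [16]. We recover it without the double logarithm.

**Contents.** Section 2 defines the model, and Section 3 describes the contact points of an optimal rounding. Section 4 proves the lower bound. Section 5 develops an algorithm, which Section 6 applies to the extremal norms. Section 7 compares the resulting complexities.

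**Notation.** We write $|x|$ for the Euclidean norm, $\mathbf B$ for its unit ball, and $\Pi_M$ for the orthogonal projector onto a subspace $M$. For $G\succ0$ we put $\langle x,x'\rangle_G=\langle Gx,x'\rangle$, $\|x\|_G=\langle Gx,x\rangle^{1/2}$ and $\|y\|_G^*=\langle y,G^{-1}y\rangle^{1/2}$. The linear space parallel to an affine subspace $H$ is $\operatorname{dir}H$.

## 2. Sublinear minimization by projections

We study the problem

$$(P)\qquad \varphi^*=\min_{x\in\mathcal L}\varphi(x),$$

where $\mathcal L\subset\mathbf R^n$ is an affine subspace with $0\notin\mathcal L$. Throughout, $\varphi$ is the support function of a compact convex set $K=\partial\varphi(0)$ with $0\in\operatorname{int}K$. The polar of $K$ is $K^\circ=\{x:\varphi(x)\le1\}$. For $\delta>0$, a *$\delta$-approximate solution* is a point $x\in\mathcal L$ with $\varphi(x)\le(1+\delta)\varphi^*$.

### 2.1. The oracle

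A method knows $\varphi$ and $\delta$ and may compute without restriction. It learns about $\mathcal L$ through queries $(G,b)$, where $G\succ0$ and $b\in\mathbf R^n$. The answer is

$$\arg\min\{\|x-b\|_G : x\in\mathcal L\}.$$

DEFINITION 1. *$N(\varphi,\delta)$ is the least number of queries with which a deterministic method can return a $\delta$-approximate solution for every $\mathcal L$. The number $N_1(\varphi,\delta)$ is defined in the same way for methods that use one matrix $G$, of their choice, in all queries.*

Both numbers lie between $1$ and $n+1$. They do not change under a linear change of variables, or when $\varphi$ is multiplied by a positive constant.

The methods of [16] for $(P)$ fit the single-metric model. Their subproblems are projections onto $\mathcal L$, or onto its intersection with a ball centered in $\mathcal L$. The second kind is a projection onto $\mathcal L$ followed by a radial contraction.

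### 2.2. The best rounding

DEFINITION 2. *$\rho_*=\rho_*(\varphi)$ is the least $\rho$ for which there are an origin-centered ellipsoid $\mathcal E$ and points $c,c'$ with*

$$c+\mathcal E\subseteq K\subseteq c'+\rho\,\mathcal E. \tag{2.1}$$

The minimum is attained by compactness. John's theorem [9] gives $\rho_*\le n$ in general and $\rho_*\le\sqrt n$ for norms.

If $\varphi$ is a norm, then (2.1) also holds with $-c,-c'$, and hence with $c=c'=0$. In that case $\rho_*$ is exactly the best value of the parameter $\rho$ of [16]. For nonsymmetric $\varphi$, a lower bound has to allow free centers. Indeed, already for $n=2$ the origin-centered parameter is unbounded as $0$ approaches the boundary of $K$, whereas $N\le3$.

## 3. Optimal rounding and contact points

Change variables so that (2.1) holds with $\mathcal E=\mathbf B$ and $\rho=\rho_*$. Decompositions of the following kind go back to Ader [1]; see Grundbacher and Kobos [7] for general convex bodies. We include the short proof.

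LEMMA 3. *There are finitely many unit vectors $u_i,v_j$, and positive weights $\lambda_i,\mu_j$ with $\sum_i\lambda_i=\sum_j\mu_j=1$, such that*

$$\sum_i\lambda_iu_i=\sum_j\mu_jv_j=0,\qquad \sum_i\lambda_iu_iu_i^T=\sum_j\mu_jv_jv_j^T=:S, \tag{3.1}$$

$$\sum_i\lambda_i\varphi(u_i)=1,\qquad c'+\rho_*v_j\in K\ \text{ for all } j,\qquad \operatorname{tr}S^2\le1/\rho_*. \tag{3.2}$$

*Proof.* The inclusions (2.1) say that on the unit sphere

$$\varphi(x)-\langle c,x\rangle\ge1,\qquad \varphi(x)-\langle c',x\rangle\le\rho_*.$$

Let $\mathcal U$ and $\mathcal V$ be the sets where the first and the second inequality are tight. They are compact, and they are nonempty because $\rho_*$ is minimal. For $v\in\mathcal V$ we have $c'+\rho_*v\in K$.

Suppose that the convex hulls of $\{(uu^T,u,0):u\in\mathcal U\}$ and $\{(vv^T,0,v):v\in\mathcal V\}$ are disjoint. Strict separation gives a symmetric matrix $A$ and vectors $p,p'$ with

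$$\langle Au,u\rangle+\langle p,u\rangle<0\ \text{ on }\mathcal U,\qquad \langle Av,v\rangle+\langle p',v\rangle>0\ \text{ on }\mathcal V.$$

Here the separating constant has been absorbed into $A$. For small $\epsilon>0$, the function $\psi(x)=\|x\|_{I+2\epsilon A}$ is the support function of an ellipsoid, and it equals $1+\epsilon\langle Ax,x\rangle+O(\epsilon^2)$ uniformly on the sphere. Hence, for small $\epsilon>0$ and all unit $x$,

$$\langle c+\epsilon p,x\rangle+\psi(x)<\varphi(x)<\langle c'+\rho_*\epsilon p',x\rangle+\rho_*\psi(x).$$

Each inequality holds near its contact set because of the first-order term, and elsewhere by compactness. This contradicts the minimality of $\rho_*$.

A common point of the two convex hulls gives (3.1). Averaging $\varphi(u_i)=1+\langle c,u_i\rangle$ gives the first claim in (3.2).

For the last claim, put $X_{ij}=\rho_*\langle u_i,v_j\rangle$ and $m_i=\varphi(u_i)-\langle c',u_i\rangle$. Then $-\rho_*\le X_{ij}\le m_i$ and $\sum_j\mu_jX_{ij}=0$, so

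$$0\le\sum_j\mu_j(m_i-X_{ij})(X_{ij}+\rho_*)=\rho_*m_i-\sum_j\mu_jX_{ij}^2.$$

Averaging over $i$ and using $\sum_i\lambda_im_i=1$ yields $\rho_*^2\operatorname{tr}S^2\le\rho_*$. □

Since $\operatorname{tr}S=1$, the last bound says that the contact points are spread over at least $\rho_*$ dimensions.

## 4. A lower bound for every objective

We build a resisting oracle that maintains two vectors. The first is a good feasible point $z$, which stays hidden. The second is a vector $y\in K$ certifying that all revealed feasible points are bad. As in [11, 13], new directions are chosen orthogonal to what the method has already seen.

### 4.1. A resisting oracle

Fix $g>0$ and $y_0\in K$. Choose $z_0\ne0$ with $\varphi(z_0)\le1$ and $\langle y_0,z_0\rangle\ge0$, and put $\gamma=g+\langle y_0,z_0\rangle\ge g$.

After $t$ queries, the oracle holds points $x_1,\dots,x_t$ with affine hull $P$, an affine subspace $H\not\ni0$ of codimension at most $t+1$, and vectors $z,y$. They satisfy three invariants.

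1. $P\subseteq H$ and $z\in H$.
2. All answers so far lie in $P$, and they are correct for every affine $\mathcal L$ with $P\subseteq\mathcal L\subseteq H$.
3. $\langle y,x\rangle=\gamma$ for $x\in P$, and $\langle y,z\rangle=\gamma-g$.

Initially $P=\emptyset$, $z=z_0$, $y=y_0$ and $H=\{x:\langle z_0,x\rangle=|z_0|^2\}$.

Given the next query $(G,b)$, define

$$F=\{h\in\operatorname{dir}H:\ \langle y,h\rangle=0,\ \ \langle h,x\rangle_G=0\text{ for }x=b,z,x_1,\dots,x_t\}.$$

Its codimension is at most $2t+4$. Call a pair $(h,f)$ *admissible* if

$$h\in F,\qquad f\in GF,\qquad \langle f,h\rangle=0,\qquad \|h\|_G\,\|f\|_G^*=2g. \tag{4.1}$$

LEMMA 4. *If $(h,f)$ is admissible, the query can be answered so that the invariants hold with $z+h$ and $y+f$ in place of $z$ and $y$.*

*Proof.* Put $\sigma=g\,G^{-1}f/(\|f\|_G^*)^2$. Then $\sigma\in F$, $\langle f,\sigma\rangle=g$ and $\|\sigma\|_G=\|h\|_G/2$. Consequently

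$$\xi=h/2+\sigma,\qquad \zeta=h/2-\sigma$$

are $G$-orthogonal elements of $F$.

Let $x_{t+1}=z+\xi\in H$, and let $P^+$ be the affine hull of $x_1,\dots,x_{t+1}$. Answer with the $G$-projection $\bar x$ of $b$ onto $P^+$, and set

$$H^+=\{x\in H:\langle b-\bar x,\,x-\bar x\rangle_G=0\}.$$

Then $P^+\subseteq H^+$, and invariant 2 holds.

The vector $b-\bar x$ lies in the span of $b,z,x_1,\dots,x_t,\xi$, so it is $G$-orthogonal to $\zeta$. Hence $z+h=x_{t+1}+\zeta\in H^+$, which proves invariant 1.

Finally, $f$ annihilates $z,h,x_1,\dots,x_t$, and $y$ annihilates $F$. Thus $\langle y+f,x_s\rangle=\gamma$ for $s\le t$, and $\langle y+f,z+h\rangle=\gamma-g$. Also $\langle y+f,x_{t+1}\rangle=\gamma-g+\langle f,\sigma\rangle=\gamma$. □

LEMMA 5. *Suppose a deterministic method always finds a $\delta$-approximate solution with at most $T-1$ queries. Treat its output $\hat x$ as one more query point, in any metric. If the oracle can choose admissible pairs for all these queries while keeping $y\in K$ and $z-z_0\in K^\circ$, then $1+\delta\ge g/2$.*

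*Proof.* At the end, take any affine $\mathcal L$ with $P\cup\{z\}\subseteq\mathcal L\subseteq H$. By invariant 2, the method outputs $\hat x$ on this instance. Since $\hat x\in\mathcal L$, it is its own projection, so $\hat x\in P$. Therefore $\varphi(\hat x)\ge\langle y,\hat x\rangle=\gamma\ge g$. On the other hand, $\varphi^*\le\varphi(z_0)+\varphi(z-z_0)\le2$. □

### 4.2. Cheap corrections

We would like to move $z$ along one $u_i$ and $y$ along one $v_j$. Such a move must be corrected to satisfy the linear conditions in (4.1). The next lemma shows that, for most indices, the correction can be spread thinly over the other contact points. It is a variant of the leverage-score reweighting of Cohen et al. [4].

LEMMA 6. *Let $J$ be a finite set, let $\lambda_j>0$ and $a_j\in\mathbf R^d$ for $j\in J$, and let $\kappa>0$. There are a set $J_0\subseteq J$ with $\sum_{j\in J\setminus J_0}\lambda_j\le d/\kappa$ and a matrix $(c_{ij})_{i\in J_0,\,j\in J}$ of rank at most $d$ such that, for all $i\in J_0$,*

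$$\sum_j\lambda_jc_{ij}a_j=a_i,\qquad \max_j|c_{ij}|\le\kappa,\qquad \sum_j\lambda_jc_{ij}^2\le\kappa.$$

*Proof.* For $\epsilon>0$ and $s\in\mathbf R_+^J$, let $A(s)=\epsilon I+\sum_j\lambda_je^{-s_j}a_ja_j^T$. The function $\ln\det A(s)+\kappa\sum_j\lambda_js_j$ is coercive on $\mathbf R_+^J$. At a minimizer, put $A=A(s)$, $w_j=e^{-s_j}\le1$ and $\ell_j=a_j^TA^{-1}a_j$.

Optimality gives $w_j\ell_j\le\kappa$, with equality when $s_j>0$. Since $\sum_j\lambda_jw_j\ell_j\le d$, the complement of $J_0=\{i:s_i=0\}$ has weight at most $d/\kappa$.

For $i\in J_0$ we have $\ell_i\le\kappa$. Put $c_{ij}=w_ja_j^TA^{-1}a_i$. This matrix has rank at most $d$, and

$$|c_{ij}|\le w_j\sqrt{\ell_j\ell_i}\le\kappa,\qquad \sum_j\lambda_jc_{ij}^2\le a_i^TA^{-1}(A-\epsilon I)A^{-1}a_i\le\kappa.$$

Moreover, $\sum_j\lambda_jc_{ij}a_j=a_i-\epsilon A^{-1}a_i$, and $|\epsilon A^{-1}a_i|^2\le\epsilon\ell_i\le\epsilon\kappa$. Now let $\epsilon\to0$ along a sequence on which $J_0$ is constant and $(c_{ij})$ converges. All the bounds, including the rank bound, pass to the limit. □

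### 4.3. A walk on the weights

The oracle will represent $z-z_0$ and $y$ as nonnegative combinations of contact points. To keep the weights nonnegative, we freeze those whose accumulated correction is large, as is done in discrepancy theory [12].

Let $T\ge1$, $d=2T+5$ and $\eta=1/(24d)$. Let $u_i$ be unit vectors with positive weights $\lambda_i$ summing to one, let $S=\sum_i\lambda_iu_iu_i^T$, and let $\omega_i$ be real numbers. Consider a game of $T$ rounds that starts from $p=\lambda$. In each round:

- an opponent names subspaces $F,M$ with $\operatorname{codim}F\le d-2$ and $\operatorname{tr}(\Pi_MS)\ge1/2$;
- we name a vector $\theta$;
- the opponent names $s\in[0,1]$, and $p$ is replaced by $p+s\theta$.

LEMMA 7. *If $\operatorname{tr}S^2\le1/(64d)$, we can play so that $p\ge0$ throughout and, in every round, the vector $h=\sum_i\theta_iu_i$ satisfies*

$$h\in F,\qquad \sum_i\theta_i\omega_i=0,\qquad |\Pi_Mh|^2\ge\eta^2/8.$$

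*Proof.* We maintain a vector $q$, initially zero, such that after $t$ rounds

$$|q_j|\le1,\qquad p_j\ge\lambda_j(1+q_j),\qquad \sum_j\lambda_jq_j^2\le\frac{t}{18d}. \tag{4.2}$$

This implies $p\ge0$.

Let $J=\{j:|q_j|\le1/2\}$. Since $t\le d/2$, the indices outside $J$ have total weight at most $1/9$. Write $F=\ker\Gamma$, where $\Gamma$ has $d-2$ rows. Apply Lemma 6 with

$$a_j=(\Gamma u_j,\ \omega_j,\ q_j),\quad j\in J,\qquad \kappa=8d.$$

The indices outside $J_0$ have total weight at most $1/9+1/8<1/4$.

The vectors $\sum_{j\in J}\lambda_jc_{ij}u_j$, $i\in J_0$, span a space of dimension at most $d$. Let $M'$ be the subspace of $M$ orthogonal to all of them. Then $\Pi_M-\Pi_{M'}$ is an orthogonal projector of rank at most $d$, so

$$\sum_i\lambda_i|\Pi_{M'}u_i|^2=\operatorname{tr}(\Pi_{M'}S)\ge\tfrac12-\sqrt{d\operatorname{tr}S^2}\ge\tfrac38.$$

The indices outside $J_0$ contribute at most $1/4$ to this sum. Hence some $i\in J_0$ has $|\Pi_{M'}u_i|^2\ge1/8$. With $e_j$ denoting the coordinate vectors, play

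$$\theta=\eta\Big(e_i-\sum_{j\in J}\lambda_jc_{ij}e_j\Big).$$

Then $\sum_j\theta_ja_j=0$ and $\Pi_{M'}h=\eta\,\Pi_{M'}u_i$. This gives the three required properties.

Once $s$ is named, replace $q_j$ by $q_j-s\eta c_{ij}$ for $j\in J$. Since $\eta\kappa=1/3$, the first two conditions in (4.2) persist. The last coordinate of $a_j$ gives $\sum_j\lambda_jc_{ij}q_j=q_i$. Therefore $\sum_j\lambda_jq_j^2$ grows by at most

$$2\eta|q_i|+\eta^2\kappa\le\tfrac43\eta=\frac1{18d}.\qquad\square$$

### 4.4. The main result

The two families in Lemma 3 have the same second moment $S$. For this reason no metric can make both the primal and the dual moves short.

THEOREM 8. *For every sublinear $\varphi$ on $\mathbf R^n$ with $0\in\operatorname{int}\partial\varphi(0)$ and every $\delta>0$,*

$$N(\varphi,\delta)\ \ge\ \frac1{300}\sqrt{\frac{\rho_*(\varphi)}{1+\delta}}-4.$$

*Proof.* Let $N=N(\varphi,\delta)$, $T=N+1$, $d=2T+5$ and $\eta=1/(24d)$. It suffices to prove

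$$1+\delta\ge\rho_*\eta^2/32, \tag{4.3}$$

because $d\le2(N+4)$ and $32\cdot48^2<300^2$. If $\rho_*<64d$, the right-hand side of (4.3) is less than one. We may therefore assume $\rho_*\ge64d$, and then Lemma 3 gives $\operatorname{tr}S^2\le1/(64d)$.

Run the oracle of Section 4.1 with $g=\rho_*\eta^2/16$ and

$$y_0=c'=\sum_j\mu_j(c'+\rho_*v_j)\in K.$$

Alongside it, play two copies of the game in Lemma 7. The first uses $(u_i,\lambda_i)$ with $\omega_i=\varphi(u_i)$, and its weights are denoted by $p$. The second uses $(v_j,\mu_j)$ with $\omega_j=1$, and its weights are denoted by $p'$.

Consider a query $(G,b)$. The numbers $\operatorname{tr}(\Pi_ES)$, as $E$ ranges over the eigenspaces of $G$, form a probability distribution on the eigenvalues. Let $\nu>0$ be a median. Let $M_+$ and $M_-$ be the sums of the eigenspaces with eigenvalues at least $\nu$ and at most $\nu$, respectively. Then $\operatorname{tr}(\Pi_{M_\pm}S)\ge1/2$.

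The oracle's subspace $F$ has codimension at most $2T+2=d-3$. Submit $(F,M_+)$ to the first game and obtain $h$. Submit $(GF\cap h^\perp,M_-)$ to the second game, obtain $h'$, and put $f=\rho_*h'$. Then

$$\|h\|_G\|f\|_G^*\ \ge\ \sqrt\nu\,|\Pi_{M_+}h|\cdot\frac{\rho_*}{\sqrt\nu}\,|\Pi_{M_-}h'|\ \ge\ \frac{\rho_*\eta^2}{8}=2g.$$

So $(sh,f)$ is admissible for some $s\in(0,1]$. Use this $s$ in the first game and the value $1$ in the second.

By (3.1), at all times

$$z-z_0=\sum_ip_iu_i,\qquad y=c'+\rho_*\sum_jp'_jv_j.$$

The weights are nonnegative, with $\sum_ip_i\varphi(u_i)=1$ and $\sum_jp'_j=1$. Thus $z-z_0\in K^\circ$ by sublinearity, and $y\in K$ by convexity. Lemma 5 now gives (4.3). □

*Remark 1.* In Lemma 5, the subspace $\mathcal L$ can have any dimension between $T$ and $n-T-1$. The argument therefore also applies to methods that are told $\dim\mathcal L$, when it lies in this range. Some such restriction is necessary, since one query reveals a hyperplane.

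## 5. A method that retires heavy blocks

To attain the bound of Theorem 8, a method must exploit sparsity in $K$ and in $K^\circ$ at once. Ours takes proximal steps in both sets and gives special treatment to a block of coordinates once it becomes large.

Charging unproductive steps to a second measure of progress is familiar from width reduction [3] and from the low-rank model updates of [10]. The use of a logarithm to obtain relative accuracy appears in [15].

### 5.1. What the answers certify

The first query is $(I,0)$, with answer $x_0$. At any later time, let $P$ be the affine hull of the answers. Let $H$ be the solution set of the equations $\langle b-\bar x,x-\bar x\rangle_G=0$, one for each query $(G,b)$ with answer $\bar x$. Then $P\subseteq\mathcal L\subseteq H$. Define

$$Z=K^\circ\cap\operatorname{span}H,\qquad \alpha(z)=\langle x_0,z\rangle/|x_0|^2,$$

$$Y=K\cap(\operatorname{dir}P)^\perp,\qquad \beta(y)=\langle y,x_0\rangle.$$

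Note that $\alpha=1$ on $H$. The sets $Z$ and $Y$ are compact and convex, and they shrink as queries are made.

If $x^*$ solves $(P)$, then $z^\circ=x^*/\varphi^*$ lies in $Z$, with $\alpha(z^\circ)=1/\varphi^*$. If $\hat x$ minimizes $\varphi$ over $P$, then some subgradient $y^\circ$ at $\hat x$ lies in $Y$, with $\beta(y^\circ)=\varphi(\hat x)$. Hence

$$\alpha(z^\circ)\beta(y^\circ)=\varphi(\hat x)/\varphi^*. \tag{5.1}$$

LEMMA 9. *Suppose $(G,0)$ has been queried. If $\tilde z$ and $G^{-1}\tilde y$ lie in the span of the points queried with the matrix $G$, then*

$$\alpha(z)\beta(y)\le1+\|z-\tilde z\|_G\,\|y-\tilde y\|_G^*\qquad\text{for all } z\in Z,\ y\in Y.$$

*Proof.* In this proof, orthogonality refers to $\langle\cdot,\cdot\rangle_G$. Let $o$ be the answer to $(G,0)$. As $(G,b)$ ranges over the queries with this matrix, with answers $\bar x$, let $U$ be the span of the vectors $\bar x-o$, and let $W$ be the span of the vectors $b-\bar x$.

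Then $o\in W$, $U\subseteq\operatorname{dir}P$, and $W$ is orthogonal to $\operatorname{dir}H\supseteq U$. Every such query point $b$ lies in $U+W$. Let $\Pi$ be the projector onto the orthogonal complement of $U+W$.

Since $z-\alpha(z)o\in\operatorname{dir}H$, the component of $z$ in $W$ is $\alpha(z)o$. The component of $G^{-1}y$ in $U$ is zero, and $\langle y,o\rangle=\beta(y)$. Therefore

$$1\ge\langle y,z\rangle=\alpha(z)\beta(y)+\langle\Pi G^{-1}y,\Pi z\rangle_G.$$

Since $\Pi\tilde z=\Pi G^{-1}\tilde y=0$, the claim follows from the Cauchy–Schwarz inequality. □

### 5.2. A proximal step

Let $(\bar z,\bar y)$ be the current pair. Suppose that two Euclidean seminorms $\|\cdot\|$ and $\|\cdot\|'$ satisfy

$$\alpha(z)\beta(y)\le1+\|z-\bar z\|\,\|y-\bar y\|'\qquad\text{on }Z\times Y. \tag{5.2}$$

With the convention $\ln s=-\infty$ for $s\le0$, choose

$$\begin{aligned} z^+&\in\arg\max_{z\in Z}\big\{(1+\delta)\ln\alpha(z)-\tfrac12\|z-\bar z\|^2\big\},\\ y^+&\in\arg\max_{y\in Y}\big\{(1+\delta)\ln\beta(y)-\tfrac12\|y-\bar y\|'^2\big\}.\end{aligned} \tag{5.3}$$

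LEMMA 10. *Let $z^\circ\in Z$ and $y^\circ\in Y$ satisfy $\alpha(z^\circ)>0$ and $\alpha(z^\circ)\beta(y^\circ)\ge1+\delta$. Put $\Phi(z,y)=\frac12\|z-z^\circ\|^2+\frac12\|y-y^\circ\|'^2$. Then*

$$\Phi(z^+,y^+)\le\Phi(\bar z,\bar y)-\delta.$$

*Proof.* The first objective in (5.3) is strongly concave with respect to $\|\cdot\|$. Its value at $z^+$ therefore exceeds its value at $z^\circ$ by at least $\frac12\|z^+-z^\circ\|^2$. The same holds for the second objective. Add the two inequalities and put $s=\|z^+-\bar z\|\,\|y^+-\bar y\|'$. By (5.2) and the arithmetic–geometric mean inequality,

$$(1+\delta)\ln(1+\delta)+\Phi(z^+,y^+)-\Phi(\bar z,\bar y)\le(1+\delta)\ln(1+s)-s.$$

The right-hand side is largest at $s=\delta$. □

### 5.3. The algorithm

Fix $\tau>0$ and two orthogonal decompositions $\mathbf R^n=\bigoplus_jA_j=\bigoplus_iA'_i$, into *primal* and *dual blocks*. Each block is either active or retired. We write $z_{\rm act}$ for the component of $z$ in the active primal blocks, and $y_{\rm act}$ for the component of $y$ in the active dual blocks. The seminorms have the form

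$$\|z\|^2=|z_{\rm act}|^2+R(z),\qquad \|y\|'^2=|y_{\rm act}|^2+R'(y),$$

where $R,R'$ are positive semidefinite quadratic forms that change only when a block is retired. These forms and the queries in Step 3 are specified in each application.

**Algorithm 1 (Retire).** Proximal scheme with retirement of heavy blocks.

1. Query $(I,0)$. Set $\bar z=\bar y=0$ and make all blocks active.
2. Repeat Steps 3–6 until stopped.
3. Make queries that ensure (5.2).
4. Compute $(z^+,y^+)$ from (5.3).
5. Move $(\bar z,\bar y)$ along the segment towards $(z^+,y^+)$ as far as possible, subject to $|\Pi_{A_j}\bar z|\le\tau$ and $|\Pi_{A'_i}\bar y|\le\tau$ for all active blocks.
6. If $(z^+,y^+)$ was reached, call the iteration *full*. Otherwise retire one active block whose constraint is tight.
7. **Output** a minimizer $\hat x$ of $\varphi$ over $P$.

Note that $(\bar z,\bar y)$ stays in $K^\circ\times K$. The analysis uses the Huber function

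$$\chi(s)=\max_{0\le t\le\tau}\big(ts-\tfrac12t^2\big)\le\min\{\tfrac12s^2,\ \tau s\},\qquad s\ge0,$$

which is convex and nondecreasing, and the quantity

$$D=\max_{z\in K^\circ}\sum_j\chi(|\Pi_{A_j}z|)+\max_{y\in K}\sum_i\chi(|\Pi_{A'_i}y|).$$

LEMMA 11. *Suppose that initially $\frac12R(z)+\frac12R'(y)\le E_0$ on $K^\circ\times K$. Suppose also that each retirement increases $\frac12R(z-z')+\frac12R'(y-y')$ by at most $E_1$, for all $z,z'\in K^\circ$ and $y,y'\in K$. If the output after $n_f$ full iterations and $n_r$ retirements is not $\delta$-approximate, then*

$$\delta\,n_f+\big(\tfrac14\tau^2-E_1\big)n_r\le2D+E_0. \tag{5.4}$$

*Proof.* Take $z^\circ,y^\circ$ as in (5.1) at the end of the run. They belong to all earlier sets $Z,Y$, so Lemma 10 applies to them in every iteration.

Assign to an active primal block $A$ the number

$$\tfrac12|\Pi_A\bar z|^2-\langle\Pi_A\bar z,z^\circ\rangle+\chi(|\Pi_Az^\circ|).$$

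It is nonnegative because $|\Pi_A\bar z|\le\tau$. Assign numbers to the active dual blocks in the same way, using $\bar y$ and $y^\circ$. Let $\Psi\ge0$ be the sum of all these numbers plus $\frac12R(\bar z-z^\circ)+\frac12R'(\bar y-y^\circ)$. Initially $\Psi\le D+E_0$.

Between retirements, $\Psi$ differs from the convex function $\Phi(\bar z,\bar y)$ by a constant. So Step 5 never increases $\Psi$, and it decreases $\Psi$ by at least $\delta$ in a full iteration.

When a block is retired, let $s$ be the length of the component of $z^\circ$ (or of $y^\circ$) in it. The number removed from $\Psi$ is at least

$$\tfrac12\tau^2-\tau s+\chi(s)\ge\tfrac14\tau^2-\chi(s),$$

where we used $t=\tau/2$ in the definition of $\chi$. The terms $\chi(s)$ of the retired blocks sum to at most $D$. Each change of $R,R'$ adds at most $E_1$. Since $\Psi\ge0$ at the end, (5.4) follows. □

### 5.4. One metric

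A one-dimensional block can be eliminated by a single query.

THEOREM 12. *If all blocks are lines and $\tau=2\sqrt\delta$, then $6D/\delta+4$ queries with $G=I$ suffice to find a $\delta$-approximate solution. In particular, if $K$ has an origin-centered rounding of quality $\rho$, then $N_1(\varphi,\delta)\le6\rho/\delta+4$.*

*Proof.* Take $R=R'=0$. In Step 3, query $\bar z$, $\bar y$, and a vector spanning the line retired in the previous iteration, if there is one. Lemma 9 with $\tilde z=z-(z-\bar z)_{\rm act}$ and $\tilde y=y-(y-\bar y)_{\rm act}$ gives (5.2). By Lemma 11, $\lfloor2D/\delta\rfloor+1$ iterations suffice. Each uses at most three queries.

For the last claim, change variables and rescale $\varphi$ so that $K$ and $K^\circ$ both lie in $\sqrt\rho\,\mathbf B$. Then $D\le\rho$. □

Theorems 8 and 12, together with $N\ge1$, prove (1.1).

## 6. Extremal objectives

### 6.1. A family of norms

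Let $m$ be a power of two, $k\ge1$, $n=mk$ and $r=m^{1/4}$. Split $x\in\mathbf R^n$ into pieces $x^{(1)},\dots,x^{(m)}\in\mathbf R^k$, and put

$$\|x\|_1=\sum_i|x^{(i)}|,\qquad \|x\|_\infty=\max_i|x^{(i)}|.$$

Let $Q_0$ be the normalized Sylvester–Hadamard matrix of order $m$. It is symmetric and orthogonal, with entries $\pm r^{-2}$. Put $Q=Q_0\otimes I_k$. Let $\varphi_{m,k}$ be the norm with unit ball

$$K^\circ=\operatorname{conv}\Big(\{z:\|Qz\|_1\le r\}\ \cup\ \{z:|z|\le1,\ \|z\|_\infty\le1/r\}\Big). \tag{6.1}$$

The dual block $A'_i$ consists of the vectors supported on the $i$th piece, and the primal blocks are $A_j=QA'_j$. Outside the Euclidean unit ball, both $K^\circ$ and $K$ are controlled by $\ell_1$-type balls, but in two mutually incoherent decompositions.

LEMMA 13. *The norm $\varphi_{m,k}$ has the following properties.*

(i) *Every $z\in K^\circ$ has $|z|\le r$ and $\|z\|_\infty\le1/r$. Every $y\in K$ has $|y|\le r$ and $\|Qy\|_\infty\le1/r$.*

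(ii) *$A_j\cap r\mathbf B\subseteq K^\circ$ and $A'_i\cap r\mathbf B\subseteq K$ for all $i,j$.*

(iii) *$D\le\max\{2\tau r,1\}$.*

(iv) *$\rho_*=r^2=\sqrt m$, and Euclidean balls give an optimal rounding.*

*Proof.* Since $Q^2=I$, we have $\|z\|_\infty\le r^{-2}\|Qz\|_1$ and $|z|\le\|Qz\|_1$. This proves the first half of (i), which in turn implies $\{y:\|y\|_1\le r\}\subseteq K$. Together with (6.1), this gives (ii). Taking polars in (6.1), we obtain

$$K=\{y:\|Qy\|_\infty\le1/r\}\ \cap\ \operatorname{conv}\big(\mathbf B\cup\{y:\|y\|_1\le r\}\big). \tag{6.2}$$

The second half of (i) follows.

Each of the two sums defining $D$ is convex. It is at most $1/2$ on $\mathbf B$, and at most $\tau r$ on the corresponding $\ell_1$-type ball. So (6.1) and (6.2) give (iii).

By (i), $r^{-1}\mathbf B\subseteq K\subseteq r\mathbf B$, and hence $\rho_*\le r^2$. Conversely, suppose $\|x\|_G\le\varphi_{m,k}(x)\le\rho\|x\|_G$ for all $x$. By (ii), every coordinate vector $e_l$ satisfies $\|rQe_l\|_G\le1$ and $\|re_l\|_G^*\le\rho$. Summing the squares gives

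$$r^2\operatorname{tr}G\le n,\qquad r^2\operatorname{tr}G^{-1}\le\rho^2n.$$

Since $\operatorname{tr}G\cdot\operatorname{tr}G^{-1}\ge n^2$, we get $\rho\ge r^2$. □

### 6.2. A quadratic speedup with one rounding

THEOREM 14. *Let $n$ be a power of two and $\varphi=\varphi_{n,1}$, so that $\rho_*=\sqrt n$. For every $\delta\ge1/\rho_*$,*

$$N_1(\varphi,\delta)\le24\sqrt{\rho_*/\delta}+4,$$

*and this is achieved in the metric of an optimal rounding. For $\delta\ge1$, both $N(\varphi,\delta)$ and $N_1(\varphi,\delta)$ are $\Theta\big(1+\sqrt{\rho_*/\delta}\big)$.*

*Proof.* With $\tau=2\sqrt\delta$, Lemma 13 gives $D\le4r\sqrt\delta$. Apply Theorem 12 for the upper bound, and Theorem 8 together with $N\ge1$ for the lower bound. □

These norms round as badly as any norm can. Even so, a factor-two approximation takes only $\Theta(n^{1/4})$ projections.

### 6.3. A quadratic speedup that needs new roundings

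When the blocks are large, one query no longer eliminates a block. A change of metric can still neutralize it.

THEOREM 15. *Let $m$ be a power of two and $\varphi=\varphi_{m,m}$, so that $\rho_*=\sqrt m$. For $0<\delta\le1$,*

$$N_1(\varphi,\delta)\ge\frac{\rho_*}{32}-1,\qquad N(\varphi,\delta)\le\frac{93\sqrt{\rho_*}}{\delta}+4.$$

*Proof. Lower bound.* Consider a method that makes at most $T-1$ queries, all with the matrix $G$. We must show that $T\ge\rho_*/32$, so we may assume $T<\rho_*/16$. Then $\rho_*>16$, and $2T+4\le6T\le m/4$.

Let $\nu$ be a median eigenvalue of $G$, counted with multiplicity. Define $M_\pm$ as in the proof of Theorem 8. Both spaces have dimension at least $n/2$. By averaging, there are a primal block $A$ and a dual block $A'$ with

$$\operatorname{tr}(\Pi_{M_+}\Pi_A)\ge m/2,\qquad \operatorname{tr}(\Pi_{M_-}\Pi_{A'})\ge m/2.$$

Passing to a subspace of codimension at most $m/4$ in $A$ lowers the first trace by at most $m/4$. Every such subspace therefore contains a unit vector $u$ with $|\Pi_{M_+}u|\ge1/2$. The same holds for $A'$ and $M_-$.

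Run the oracle of Section 4.1 with $y_0=0$ and $g=\rho_*/(8T)$, using $G$ also for the final query. In each round choose

$$h\in A\cap F\cap(z-z_0)^\perp,\qquad f\in A'\cap GF\cap h^\perp\cap y^\perp.$$

These subspaces have codimension at most $2T+4$ in $A$ and $A'$. So we can take $|h|=|f|=r/\sqrt T$, with $|\Pi_{M_+}h|\ge|h|/2$ and $|\Pi_{M_-}f|\ge|f|/2$. Then $\|h\|_G\|f\|_G^*\ge r^2/(4T)=2g$, and we shorten $h$ to obtain an admissible pair.

By Pythagoras' theorem, $z-z_0\in A\cap r\mathbf B$ and $y\in A'\cap r\mathbf B$ throughout. Lemmas 13(ii) and 5 give $2\ge1+\delta\ge\rho_*/(16T)$.

*Upper bound.* Run Algorithm 1 with $\tau=4$. Let $J$ and $J'$ index the retired primal and dual blocks. Put $\epsilon=8/r$ and

$$a(z)^2=\sum_{i\in J'}|z^{(i)}|^2,\qquad a'(y)^2=\sum_{j\in J}|(Qy)^{(j)}|^2,$$

$$R(z)=\epsilon|z|^2+\tfrac2\epsilon\,a(z)^2,\qquad R'(y)=\epsilon|y|^2+\tfrac2\epsilon\,a'(y)^2.$$

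Stop as soon as $n_r>7r$ or $n_f>24r/\delta$.

We first show how to carry out Step 3. For arbitrary $z,y\in\mathbf R^n$, write $z_{\rm ret}=z-z_{\rm act}$ and $y_{\rm ret}=y-y_{\rm act}$. Then

$$\langle y,z\rangle=\langle y_{\rm act},z_{\rm act}\rangle+\langle y,z_{\rm ret}\rangle+\langle y_{\rm ret},z\rangle-\langle y_{\rm ret},z_{\rm ret}\rangle.$$

Every iteration starts with $|J|+|J'|\le7r$. Hence the $J'\times J$ submatrix of $Q_0$ has operator norm at most $\sqrt{|J||J'|}/r^2\le\epsilon/2$. It follows that

$$|\langle y,z\rangle|\le|y_{\rm act}||z_{\rm act}|+a'(y)|z|+|y|\,a(z)+\tfrac\epsilon2|y||z|\le\|z\|\,\|y\|'. \tag{6.3}$$

The last step is the Cauchy–Schwarz inequality for the vectors

$$\Big(|z_{\rm act}|,\ \sqrt{\tfrac\epsilon2}\,|z|,\ \sqrt{\tfrac2\epsilon}\,a(z),\ \sqrt{\tfrac\epsilon2}\,|z|\Big),\qquad \Big(|y_{\rm act}|,\ \sqrt{\tfrac2\epsilon}\,a'(y),\ \sqrt{\tfrac\epsilon2}\,|y|,\ \sqrt{\tfrac\epsilon2}\,|y|\Big).$$

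Let $G\succ0$ be the matrix of the quadratic form $\|\cdot\|^2$. By (6.3), $\|\cdot\|_G^*\le\|\cdot\|'$. By Lemma 9, the three queries $(G,0)$, $(G,\bar z)$ and $(G,G^{-1}\bar y)$ therefore ensure (5.2).

By Lemma 13, we have $D\le8r$, and Lemma 11 applies with

$$E_0=\epsilon r^2=8r,\qquad E_1=\epsilon^{-1}(2/r)^2\le\tfrac12.$$

If the output were not $\delta$-approximate, (5.4) would give $\delta n_f+\frac72n_r\le24r$. This contradicts the stopping rule. There are at most $7r+24r/\delta+1$ iterations, and hence at most $93r/\delta+4$ queries. □

## 7. Complexity comparison

Table 1 collects the results for a factor-two approximation. All implied constants are absolute.

TABLE 1. *Number of projections needed by deterministic methods ($\delta=1$).*

| Objective | Changing metric, $N$ | One metric, $N_1$ | Theorems |
|---|---|---|---|
| any sublinear $\varphi$ with $0\in\operatorname{int}\partial\varphi(0)$ | $\Omega(\sqrt{\rho_*})$ | $\Omega(\sqrt{\rho_*})$ | 8 |
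| any norm | $O(\rho_*)$ | $O(\rho_*)$ | 12 |
| $\varphi_{n,1}$ | $\Theta(\sqrt{\rho_*})$ | $\Theta(\sqrt{\rho_*})$ | 8, 14 |
| $\varphi_{m,m}$ | $\Theta(\sqrt{\rho_*})$ | $\Theta(\rho_*)$ | 8, 12, 15 |

For norms, the quality of the best rounding thus determines the complexity up to squaring. In particular, a family of norms admits a deterministic factor-two method with a bounded, or polylogarithmic, number of projections if and only if its rounding parameters are bounded, or polylogarithmic.

The results have three limitations. The lower bounds do not cover randomized methods. They do not grow without bound as $\delta\to0$, so they settle the dependence on $\rho_*$ but not on high accuracy. Finally, the upper bounds count projections only, and we make no claim about the arithmetic cost of the convex subproblems (5.3).

## REFERENCES

[1] O. B. Ader, *An affine invariant of convex regions*, Duke Math. J., 4 (1938), pp. 291–299.

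[2] D. Adil, R. Kyng, R. Peng, and S. Sachdeva, *Iterative refinement for $\ell_p$-norm regression*, in Proc. SODA, 2019.

[3] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng, *Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs*, in Proc. STOC, 2011.

[4] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, *Uniform sampling for matrix approximation*, in Proc. ITCS, 2015.

[5] J. Diakonikolas and G. Kornowski, *Nearly-tight oracle complexity of packing and covering linear programs*, arXiv:2611.30805, 2026.

[6] A. Ene and A. Vladu, *Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares*, arXiv:1902.06391, 2019.

[7] F. Grundbacher and T. Kobos, *John-type decompositions for affinely optimal positions of convex bodies*, preprint, 2025.

[8] A. Jambulapati, Y. P. Liu, and A. Sidford, *Improved iteration complexities for overconstrained $p$-norm regression*, arXiv:2111.01848, 2021.

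[9] F. John, *Extremum problems with inequalities as subsidiary conditions*, in Studies and Essays Presented to R. Courant on his 60th Birthday, Interscience, New York, 1948, pp. 187–204.

[10] I. Karmarkar, L. O'Carroll, and A. Sidford, *Solving matrix games with near-optimal matvec complexity*, arXiv:2601.02347, 2026.

[11] G. Kornowski and O. Shamir, *The oracle complexity of simplex-based matrix games*, arXiv:2412.06990.

[12] S. Lovett and R. Meka, *Constructive discrepancy minimization by walking on the edges*, SIAM J. Comput., 44 (2015), pp. 1573–1582.

[13] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

[14] Yu. Nesterov, *Unconstrained convex minimization in relative scale*, Math. Oper. Res., 34 (2009), pp. 180–193.

[15] Yu. Nesterov, *Barrier subgradient method*, Math. Program., 127 (2011), pp. 31–56.

[16] P. Richtárik, *Improved algorithms for convex minimization in relative scale*, SIAM J. Optim., 21 (2011), pp. 1141–1167.
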